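\documentclass[11pt,oneside]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle_i}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\def\dx{\,\mathrm{d}x}
\def\dy{\,\mathrm{d}y}
\def\dt{\,\mathrm{d}t}
\numberwithin{equation}{section}

\title{Finitely many averages enforce pointwise constraints in non-convex optimization problems in $BV(\Omega)$}
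\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bfseries Abstract.}
We study non-convex optimization problems with total variation cost and constant pointwise bounds.
We prove that the bounds can be replaced by finitely many constraints on local averages without changing the solutions, and we determine the optimal order of the number of constraints.
As a consequence, the Lagrange multipliers, which were known to exist in $L^2(\Omega)$, can be chosen in $C_c^\infty(\Omega)$.
Moreover, a penalty scheme converges with a fixed penalty parameter and a fixed number of constraints.
The gradient of the smooth part has to lie in $L^n(\Omega)$, and this exponent is sharp.
For non-constant bounds, multipliers can be smoothed where the bounds are locally constant, and they are unique outside the flat parts of the bounds.

\section{Introduction}

Throughout, $\Omega\subset\R^n$, $n\ge2$, is bounded and open and has a Lipschitz boundary.
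Our subject is the problem
\begin{equation}\label{P}\tag{$P$}
\min_{u\in U_{ad}} f(u)+|u|_{BV(\Omega)},\qquad
U_{ad}:=\{u\in BV(\Omega):\ u_a\le u\le u_b\text{ a.e.}\},
\end{equation}
with real numbers $u_a<u_b$.
The functional $f$ is differentiable and in general not convex.
A typical instance is the reduced cost of an optimal control problem.

Natemeyer and Wachsmuth \cite{NW} proved that local solutions of \eqref{P} have Lagrange multipliers $\lambda^a,\lambda^b\in L^2(\Omega)$.
They obtained them as weak limits in a penalty method whose parameter tends to infinity.
These multipliers lie in the same space as $\nabla f(u)$, and for the usual quadratic regularizations nothing more can be said.
If the total variation is replaced by $\frac12\|u\|_{L^2(\Omega)}^2$, then $\lambda^b=\max(-\nabla f(u)-u_b,0)$.
If it is replaced by the Dirichlet energy, then $\lambda^b=-\nabla f(u)$ on the contact set.

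The total variation turns out to behave differently.
Divide $\Omega$ into cells $T_1,\dots,T_N$ of diameter at most $h$, and consider the relaxation
\begin{equation}\label{eq:relaxed}
\min_{u\in BV(\Omega)} f(u)+|u|_{BV(\Omega)}
\quad\text{s.t.}\quad
u_a\le\frac1{|T_i|}\int_{T_i}u\dx\le u_b,\quad i=1,\dots,N.
\end{equation}
The unknown is not discretized here, and feasible points of \eqref{eq:relaxed} need not even be bounded.
We work with functionals $f$ whose gradient lies in $L^n(\Omega)$.
For $n=2$, our standing assumption is exactly that of \cite{NW}.
There are four results.
\begin{enumerate}[label=(\Alph*)]
\item The relaxation is exact.
For all sufficiently small $h$, the problems \eqref{P} and \eqref{eq:relaxed} have the same global solutions (Theorem \ref{thm:global}).
Corresponding statements hold for stationary points and local solutions (Theorems \ref{thm:stat} and \ref{thm:local}).
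\item Every local solution of \eqref{P} has multipliers $\lambda^a,\lambda^b\in C_c^\infty(\Omega)$.
They can be taken from a finite-dimensional space that depends only on $\Omega$ and a bound for $\nabla f(u)$ (Theorem \ref{thm:smooth}).
\item Under a slightly stronger assumption on $\nabla f$, the smoothing method of \cite{NW} converges with a fixed penalty on the $N$ averages.
This remains true under mesh refinement, and the multipliers converge, along subsequences, with all derivatives (Theorem \ref{thm:alg}).
\item The number of constraints in (A) has the optimal order (Theorem \ref{thm:count}), and the exponent $n$ in (B) cannot be lowered.
For a continuous non-constant upper bound there is no finite reduction.
Theorems \ref{thm:flex} and \ref{thm:unique} show where a given multiplier to non-constant bounds can be smoothed and where it is unique.
\end{enumerate}

The results (A)--(C) rest on one inequality, Theorem \ref{thm:round}.
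In its simplest form it says that there is $\delta=\delta(\Omega)>0$ with the following property.
If $h\le\delta$ and $v$ is feasible for \eqref{eq:relaxed}, then some $w\in U_{ad}$ satisfies
\begin{equation}\label{eq:intro}
|w|_{BV(\Omega)}+\frac\delta h\,\|w-v\|_{L^1(\Omega)}\le|v|_{BV(\Omega)}.
\end{equation}
The point is that both total variations carry the factor one.
Truncating $v$ does not give \eqref{eq:intro}, because $v$ may exceed $u_b$ slightly on a large set and make up for this by narrow, deep pits.
We first remove such small features by a total variation filter, and truncate afterwards.

Total variation regularization goes back to \cite{ROF}.
Optimality conditions in $BV(\Omega)$ with convex constraints were derived in \cite{CKP}, and semilinear control problems were analyzed in \cite{CK}.
A duality theory for irregular obstacles is developed in \cite{SS}.
To our knowledge, \cite[Theorem 4.3]{NW} is the best available statement on the regularity of the multipliers of \eqref{P}.
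Constraints on cell averages are a classical way to discretize obstacle problems \cite{BHR}, where they cause an error that vanishes as $h\to0$.

Our geometric tools are known.
Density estimates for sets with mean curvature in $L^n$ can be found in \cite{GM}.
They were applied to level sets of total variation minimizers in \cite{CGN,CDPP,IMS}, and their use for bounding the volume of boundary layers is familiar from \cite{LS}.
The closest results on the shape of minimizers are the existence of flat zones at extrema \cite{Jal} and the boundedness theorems of \cite{BIM}.
Our filter is a variant of the $L^1$-fidelity model studied in \cite{CE}.
What we add is the inequality \eqref{eq:intro} and the theory of constraints that follows from it.

Section \ref{sec:prelim} collects facts on $BV(\Omega)$ and fixes the assumptions.
The averaged problems and the algorithm are analyzed in Section \ref{sec:avg}.
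Section \ref{sec:oc} contains the optimality condition with smooth multipliers.
Section \ref{sec:sharp} treats sharpness and non-constant bounds.

\section{Preliminaries and background}\label{sec:prelim}

\paragraph{Notation.}
We set $q:=n/(n-1)$, so that $L^n(\Omega)$ is the dual of $L^q(\Omega)$.
We abbreviate $\|\cdot\|_{L^s}:=\|\cdot\|_{L^s(\Omega)}$ and
\[
\Phi(u):=|u|_{BV(\Omega)},\qquad \|u\|_{BV}:=\|u\|_{L^1}+\Phi(u),\qquad J(u):=f(u)+\Phi(u).
\]
On $L^q(\Omega)\setminus BV(\Omega)$ we put $\Phi=+\infty$.
The perimeter of a set $F$ in an open set $O$ is $P(F;O)$, and $P(F):=P(F;\Omega)=\Phi(\chi_F)$.
We write $(t)_+:=\max(t,0)$ and $d(t):=\dist(t,[u_a,u_b])$.
The pointwise projection onto $[u_a,u_b]$ is denoted by $\proj$.

The following facts are standard, see \cite[Chapter 3]{AFP} and \cite[Proposition 2.1]{NW}.
The last one follows from the exterior cone property.

\begin{proposition}\label{prop:BV}
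There are constants $C_\Omega\ge1$ and $c_\Omega>0$ such that the following holds.
\begin{enumerate}[label=(\arabic*)]
\item The extension of $v\in BV(\Omega)$ by zero has total variation at most $C_\Omega\|v\|_{BV}$ in $\R^n$, and $\|v\|_{L^q}\le C_\Omega\|v\|_{BV}$.
The embedding of $BV(\Omega)$ into $L^s(\Omega)$ is compact for $s<q$, and $\Phi$ is lower semicontinuous under convergence in $L^1(\Omega)$.
\item For $v\in BV(\Omega)$ there are $v_k\in C^\infty(\bar\Omega)$ with $v_k\to v$ in $L^q(\Omega)$ and $\Phi(v_k)\to\Phi(v)$.
\item The coarea formula $\Phi(v)=\int_\R P(\{v>t\})\dt$ holds. In particular,
\begin{equation}\label{eq:split}
\Phi(v)=\Phi(\proj v)+\Phi(v-\proj v).
\end{equation}
\item If $O\subset\R^n$ is open, $v\in BV(O)$, $D+B_r(0)\subset O$, and $|y|<r$, then
$\int_D|v(x+y)-v(x)|\dx\le|y|\,|v|_{BV(O)}$.
\item $|B_r(y)\setminus\Omega|\ge c_\Omega r^n$ for all $y\in\partial\Omega$ and $0<r\le1$.
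\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:strong}
Let $v_k\to v\in U_{ad}$ in $L^1(\Omega)$ and $\Phi(v_k)\to\Phi(v)$.
Then $\|v_k-\proj v_k\|_{BV}\to0$ and $v_k\to v$ in $L^q(\Omega)$.
\end{lemma}
\begin{proof}
The functions $\proj v_k$ are uniformly bounded and converge to $v$ in $L^1(\Omega)$, hence in $L^q(\Omega)$.
Therefore $\liminf\Phi(\proj v_k)\ge\Phi(v)$, and \eqref{eq:split} gives $\Phi(v_k-\proj v_k)\to0$.
This is the first claim. The second follows from Proposition \ref{prop:BV}(1).
\end{proof}

We fix $\sigma:=1/(4C_\Omega)$. For $M\ge1$ we define
\[
\|v\|_M:=\sigma\|v\|_{L^q}+M\|v\|_{L^1},\qquad
G_M:=\{g_1+g_2:\ \|g_1\|_{L^n}\le\sigma,\ \|g_2\|_{L^\infty}\le M\}.
\]
Each $\|\cdot\|_M$ is an equivalent norm on $L^q(\Omega)$, and
\begin{equation}\label{eq:norm}
\Big|\int_\Omega gv\dx\Big|\le\|v\|_M\le\tfrac14\|v\|_{BV}+M\|v\|_{L^1}\qquad\forall g\in G_M.
\end{equation}

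\begin{lemma}\label{lem:G}
\begin{enumerate}[label=(\arabic*)]
\item For every $g\in L^n(\Omega)$ there is $M\ge1$ such that $\frac12G_M$ is a neighborhood of $g$ in $L^n(\Omega)$.
\item Let $n<p\le\infty$ and $\gamma:=(1-n/p)^{-1}$.
There is $C=C(\Omega,p)\ge1$ such that $\Lambda\ge1$ and $\|g\|_{L^p}\le\Lambda$ imply $g\in\frac12G_M$ with $M=C\Lambda^\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g_1:=g\chi_{\{|g|>M/2\}}$, so that $|g-g_1|\le M/2$.
For large $M$ we have $\|g_1\|_{L^n}\le\sigma/4$, which gives (1).
For (2), use $\|g_1\|_{L^n}^n\le(M/2)^{n-p}\Lambda^p$ if $p<\infty$, and take $M=2\Lambda$ if $p=\infty$.
\end{proof}

\subsection{Standing assumption}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f:L^q(\Omega)\to\R$ has a finite infimum and is weakly sequentially lower semicontinuous.
\item\label{A2} $f$ is of class $C^1$, with gradient $\nabla f:L^q(\Omega)\to L^n(\Omega)$.
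\item\label{A3} The bounds $u_a<u_b$ are real numbers.
\end{enumerate}
\end{assumption}

For $n=2$ we have $q=2$, and this is the setting of \cite{NW}.
Problem \eqref{P} has a global solution by the direct method.
Condition \ref{A1} is only needed for global solutions and for the algorithm.
Condition \ref{A3} is dropped in Section \ref{sec:nonconst}.

\begin{example}\label{ex:poisson}
Let $n\le3$, and let $S$ be the solution operator of $-\Delta y=u$, $y\in H_0^1(\Omega)$.
It is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, and by duality from $L^1(\Omega)$ to $L^2(\Omega)$.
For $y_d\in L^2(\Omega)$ and a regularization weight $\beta>0$, the functional
\[
f(u):=\frac1{2\beta}\|Su-y_d\|_{L^2}^2
\]
is strictly convex and satisfies \ref{A1} and \ref{A2}.
Its gradient $\nabla f(u)=\beta^{-1}S(Su-y_d)$ maps bounded subsets of $L^1(\Omega)$ to bounded subsets of $L^\infty(\Omega)$.
\end{example}

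\subsection{Subgradients and multipliers}

For $u\in BV(\Omega)$, let $\partial\Phi(u)$ be the set of all $\xi\in L^1(\Omega)$ with $\xi u\in L^1(\Omega)$ and
\begin{equation}\label{eq:subgr}
\int_\Omega\xi u\dx=\Phi(u),\qquad \int_\Omega\xi v\dx\le\Phi(v)\quad\forall v\in BV(\Omega)\cap L^\infty(\Omega).
\end{equation}
By homogeneity and truncation, $\partial\Phi(u)\cap L^n(\Omega)$ is the convex subdifferential of $\Phi$ on $L^q(\Omega)$.
Likewise, $\partial\Phi(u)\cap L^2(\Omega)$ is the subdifferential on $L^2(\Omega)$ if $u\in L^2(\Omega)$.
Note that $\partial\Phi(-u)=-\partial\Phi(u)$.

\begin{lemma}\label{lem:level}
Let $\xi\in\partial\Phi(u)$. Then $\int_\Omega\xi\dx=0$, and
\begin{equation}\label{eq:level}
P(\{u>t\})=\int_{\{u>t\}}\xi\dx\qquad\text{for every }t\in\R.
\end{equation}
Moreover, there is $\mu\in L^\infty(\Omega)^n$ with
\begin{equation}\label{eq:field}
|\mu|\le1,\qquad\int_\Omega\mu\cdot\nabla v\dx=\int_\Omega\xi v\dx\quad\forall v\in W^{1,1}(\Omega)\cap L^\infty(\Omega).
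\end{equation}
\end{lemma}
\begin{proof}
Taking $v=\pm1$ shows that $\xi$ has integral zero.
Fubini's theorem then gives $\int_\Omega\xi u\dx=\int_\R\int_{\{u>t\}}\xi\dx\dt$.
By \eqref{eq:subgr}, the inequality ``$\ge$'' holds in \eqref{eq:level} for all $t$.
By the coarea formula, equality holds for almost all $t$.
An arbitrary $t$ is a decreasing limit of such levels, and lower semicontinuity yields ``$\le$''.
Finally, $\nabla v\mapsto\int_\Omega\xi v\dx$ is a well-defined functional of norm at most one on a subspace of $L^1(\Omega)^n$.
The Hahn--Banach theorem provides $\mu$.
\end{proof}

We call $\bar u\in U_{ad}$ \emph{stationary} for \eqref{P} if it minimizes $v\mapsto\Phi(v)+\int_\Omega\nabla f(\bar u)v\dx$ over $U_{ad}$.
Local solutions are understood with respect to $L^q(\Omega)$.
They are stationary, as one sees by differentiating $f$ along segments.
The same is true for local solutions with respect to the norm of $BV(\Omega)$.

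Given $\bar u\in U_{ad}$ and $g\in L^1(\Omega)$, we call $\lambda\in L^1(\Omega)$ a \emph{multiplier} for $(\bar u,g)$ if $g-\lambda\in\partial\Phi(\bar u)$ and
\begin{equation}\label{eq:sign}
\bar u=u_b\ \text{ a.e. on }\{\lambda>0\},\qquad \bar u=u_a\ \text{ a.e. on }\{\lambda<0\}.
\end{equation}
The multipliers to the individual bounds are $\lambda^b:=(\lambda)_+$ and $\lambda^a:=(-\lambda)_+$.
The case of interest is $g=-\nabla f(\bar u)$.

\section{Averaging scheme}\label{sec:avg}

In order to obtain smooth multipliers later, we admit weighted averages.

\begin{definition}\label{def:system}
Let $h>0$ and $\kappa\ge1$.
An \emph{averaging system} with parameters $(h,\kappa)$ consists of disjoint measurable cells $T_1,\dots,T_N\subset\Omega$ of positive measure and of measurable weights $\phi_1,\dots,\phi_N$ such that
\begin{enumerate}[label=(\arabic*)]
\item each cell has diameter at most $h$,
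\item almost every $x\in\Omega$ with $\dist(x,\partial\Omega)\ge h$ lies in a cell,
\item $0\le\phi_i\le\kappa\chi_{T_i}$ and $\int_\Omega\phi_i\dx=|T_i|$.
\end{enumerate}
\end{definition}

Any partition of $\Omega$ into cells of diameter at most $h$, with $\phi_i=\chi_{T_i}$, is an example with $\kappa=1$.
No shape regularity is required.
As a second example, take a regular grid of open cubes of diameter $h$, and keep those contained in $\Omega$.
Let the $\phi_i$ be translated and dilated copies of one function $\phi\in C_c^\infty((0,1)^n)$ with $0\le\phi\le2$ and integral one.
We call this the \emph{smooth system}. It has $\kappa=2$.

We define the averages and their total constraint violation by
\[
\av{v}:=\frac1{|T_i|}\int_\Omega\phi_iv\dx,\qquad V(v):=\sum_{i=1}^N|T_i|\,d(\av v).
\]
The functional $V$ is convex and vanishes on $U_{ad}$.
Since the cells are disjoint,
\begin{equation}\label{eq:Vlip}
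|V(v)-V(w)|\le\kappa\|v-w\|_{L^1}.
\end{equation}
For $0<\rho<\infty$, the chain rule gives
\begin{equation}\label{eq:dV}
\partial(\rho V)(u)=\Big\{\sum_{i=1}^Nc_i\phi_i:\ c_i\in\rho\,\partial d(\av u)\Big\},
\end{equation}
and in particular $|c_i|\le\rho$.
If $\bar u\in U_{ad}$, then every element of $\partial(\rho V)(\bar u)$ satisfies \eqref{eq:sign}.
Indeed, $c_i>0$ forces $\av{\bar u}=u_b$, and hence $\bar u=u_b$ a.e.\ on $\{\phi_i>0\}$.
The case $c_i<0$ is symmetric.

For $0<\rho\le\infty$ we consider
\begin{equation}\label{Prho}\tag{$P_\rho$}
\min_{u\in BV(\Omega)}J_\rho(u):=f(u)+\Phi(u)+\rho V(u),
\end{equation}
with the convention $\infty\cdot0=0$.
Thus $\rho=\infty$ imposes the constraints $u_a\le\av u\le u_b$, and \eqref{eq:relaxed} is a special case.
We call $u$ stationary for \eqref{Prho} if it minimizes $v\mapsto\Phi(v)+\rho V(v)+\int_\Omega\nabla f(u)v\dx$ over $BV(\Omega)$.

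\subsection{A-priori bounds}

Our first aim is to show that a function with a controlled subgradient cannot hide a violation of the bounds from the averages.
We begin with the classical density estimate \cite{GM,CGN}, whose short proof we include.

\begin{lemma}\label{lem:density}
Let $\xi\in\partial\Phi(w)\cap L^n(\Omega)$, $t\in\R$, and $F:=\{w>t\}$.
Suppose that $B_{2r}(x)\subset\Omega$ and $\|\xi\|_{L^n(B_{2r}(x))}\le\frac12$.
Then $P(F;B_{2r}(x))\le C(n)r^{n-1}$.
Moreover, both $E=F$ and $E=\Omega\setminus F$ satisfy
\[
|E\cap B_r(x)|>0\quad\Longrightarrow\quad|E\cap B_{2r}(x)|\ge\Big(\frac r{4n}\Big)^n.
\]
\end{lemma}
\begin{proof}
Write $B_s:=B_s(x)$ and $m(s):=|E\cap B_s|$.
For almost every $s<2r$ we have
\[
P(E\setminus B_s)=P(E)-P(E;B_s)+m'(s),\qquad P(E\cap B_s;\R^n)=P(E;B_s)+m'(s),
\]
see \cite[Lemma 15.12]{Maggi}.
Put $\tilde\xi:=\xi$ if $E=F$, and $\tilde\xi:=-\xi$ otherwise.
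Then $P(E)=\int_E\tilde\xi\dx$ by Lemma \ref{lem:level}, and $P(E\setminus B_s)\ge\int_{E\setminus B_s}\tilde\xi\dx$ by \eqref{eq:subgr}.
Subtracting these relations and using H\"older's inequality, we get
\[
P(E;B_s)\le m'(s)+\tfrac12m(s)^{1/q}.
\]
The right-hand side is at most $C(n)s^{n-1}$, and $s\nearrow2r$ gives the first claim.
The isoperimetric inequality yields
\[
m(s)^{1/q}\le P(E\cap B_s;\R^n)\le2m'(s)+\tfrac12m(s)^{1/q}.
\]
If $m(r)>0$, it follows that $(m^{1/n})'\ge1/(4n)$ a.e.\ on $(r,2r)$.
Integration gives the second claim.
\end{proof}

For $F\subset\Omega$ we introduce the inner boundary layer
\[
Z_h(F):=\{x\in F:\ |B_h(x)\setminus F|>0\},
\]
where the balls are taken in $\R^n$.

\begin{lemma}\label{lem:layer}
There is $C_1=C_1(\Omega)$ with the following property.
Let $h\le1$ and $\xi\in\partial\Phi(w)\cap L^n(\Omega)$, and suppose $\|\xi\|_{L^n(\Omega\cap B_{2h}(x))}\le\frac12$ for all $x\in\Omega$.
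Then every set $F=\{w>t\}$ satisfies
\[
|Z_h(F)|\le C_1h\,\|\chi_F\|_{BV}.
\]
\end{lemma}
\begin{proof}
Let $x\in Z_h(F)$.
If $B_{2h}(x)\subset\Omega$, we apply Lemma \ref{lem:density} to $\Omega\setminus F$ with $r=h$.
Otherwise $B_{2h}(x)$ contains a point of $\partial\Omega$, and we apply Proposition \ref{prop:BV}(5) there.
In both cases $|B_{3h}(x)\setminus F|\ge ch^n$ with $c:=\min(c_\Omega,(4n)^{-n})$.
Integrating over $x$ and using Proposition \ref{prop:BV}(1) and (4), we obtain
\[
ch^n|Z_h(F)|\le\int_{B_{3h}(0)}\int_{\R^n}|\chi_F(x+y)-\chi_F(x)|\dx\dy\le|B_{3h}(0)|\cdot3h\,C_\Omega\|\chi_F\|_{BV}.\qedhere
\]
\end{proof}

We set $\delta_0:=\min(\frac1{16},\frac1{6C_1})$.

\begin{lemma}\label{lem:inverse}
Let $L\ge1$ and $Lh\le\delta_0$.
If $w\in BV(\Omega)$ has a subgradient $\xi\in\partial\Phi(w)\cap G_L$, then
\[
\|w-\proj w\|_{L^1}\le2V(w).
\]
\end{lemma}
\begin{proof}
Since $|B_{2h}(x)|^{1/n}\le4h$, we have $\|\xi\|_{L^n(\Omega\cap B_{2h}(x))}\le\sigma+4Lh\le\frac12$.
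So Lemma \ref{lem:layer} applies.
Let $F=\{w>t\}$. By \eqref{eq:level} and \eqref{eq:norm},
\[
\|\chi_F\|_{BV}=|F|+\int_F\xi\dx\le\tfrac14\|\chi_F\|_{BV}+2L|F|.
\]
Hence $\|\chi_F\|_{BV}\le3L|F|$, and so $|Z_h(F)|\le3C_1Lh|F|\le\frac12|F|$.

Let $x\in F\setminus Z_h(F)$.
By Proposition \ref{prop:BV}(5), the ball $B_h(x)$ contains no point of $\partial\Omega$.
Therefore almost every such $x$ lies in a cell $T_i$.
This cell is contained in the closure of $B_h(x)$.
Hence $w>t$ a.e.\ on $T_i$, and $\av w>t$.
We have shown
\[
|\{w>t\}|\le2\,|F\setminus Z_h(F)|\le2\sum_{i:\,\av w>t}|T_i|.
\]
Integration over $t\in(u_b,\infty)$ gives $\|(w-u_b)_+\|_{L^1}\le2\sum_i|T_i|(\av w-u_b)_+$.
The same argument for $-w$ bounds $\|(u_a-w)_+\|_{L^1}$, and the sum of the two estimates is the claim.
\end{proof}

\subsection{Restoring feasibility}

A general function in $BV(\Omega)$ has no subgradient in $G_L$.
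The next lemma replaces it by one that does, and pays for the change by a decrease of the total variation.

\begin{lemma}\label{lem:filter}
For $v\in BV(\Omega)$ and $L\ge1$ there is $\tilde v\in BV(\Omega)$ with
\[
\Phi(\tilde v)+\|\tilde v-v\|_L\le\Phi(v)\qquad\text{and}\qquad\partial\Phi(\tilde v)\cap G_L\ne\emptyset.
\]
\end{lemma}
\begin{proof}
By the direct method, $\Phi+\|\cdot-v\|_L$ has a minimizer $\tilde v$.
Comparison with $v$ gives the inequality.
The norms $\|\cdot\|_{L^q}$ and $\|\cdot\|_{L^1}$ are continuous on $L^q(\Omega)$, and their subgradients lie in the unit balls of $L^n(\Omega)$ and $L^\infty(\Omega)$, respectively.
The sum rule gives the second statement.
\end{proof}

Put $\delta:=\delta_0/5$. This number depends only on $\Omega$.
For $M\ge1$, we say that the penalty parameter and the averaging system are \emph{$M$-admissible} if
\begin{equation}\label{eq:adm}
4M\le\rho\le\infty\qquad\text{and}\qquad\kappa h\le\delta/M.
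\end{equation}
In this case they are also $M'$-admissible for $1\le M'\le M$.
We can now prove the central inequality.

\begin{theorem}\label{thm:round}
Let $M\ge1$ and $\kappa h\le\delta/M$.
For every $v\in BV(\Omega)$ there is $w\in U_{ad}$ such that
\begin{equation}\label{eq:round}
\Phi(w)+\|w-v\|_M\le\Phi(v)+4M\,V(v).
\end{equation}
\end{theorem}
\begin{proof}
Set $L:=5\kappa M$, so that $Lh\le\delta_0$.
Let $\tilde v$ be given by Lemma \ref{lem:filter}, and put $w:=\proj\tilde v$ and $e:=\tilde v-w$.
By Lemma \ref{lem:inverse} and \eqref{eq:Vlip},
\[
\|e\|_{L^1}\le2V(\tilde v)\le2V(v)+2\kappa\|\tilde v-v\|_{L^1}.
\]
By \eqref{eq:norm} we have $\|e\|_M\le\Phi(e)+2M\|e\|_{L^1}$, and by \eqref{eq:split} we have $\Phi(w)+\Phi(e)=\Phi(\tilde v)$.
Therefore
\begin{align*}
\Phi(w)+\|w-v\|_M
&\le\Phi(\tilde v)+2M\|e\|_{L^1}+\|\tilde v-v\|_M\\
&\le\Phi(\tilde v)+4MV(v)+4\kappa M\|\tilde v-v\|_{L^1}+\|\tilde v-v\|_M\\
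&\le\Phi(\tilde v)+\|\tilde v-v\|_L+4MV(v)\\
&\le\Phi(v)+4MV(v).\qedhere
\end{align*}
\end{proof}

The choice $\kappa=1$ and $M=\delta/h$ gives \eqref{eq:intro}.
A first consequence requires neither smoothness nor convexity of the objective.

\begin{corollary}\label{cor:lip}
Assume \eqref{eq:adm}.
Let $\ell:BV(\Omega)\to\R$ satisfy $|\ell(v)-\ell(w)|\le\frac12\|v-w\|_M$ for all $v,w$.
Then the minimizers of $\ell+\Phi$ over $U_{ad}$ are precisely the minimizers of $\ell+\Phi+\rho V$ over $BV(\Omega)$.
This applies in particular to $\ell(v)=-\int_\Omega gv\dx$ with $g\in\frac12G_M$.
\end{corollary}
\begin{proof}
The two functionals agree on $U_{ad}$.
For $v\in BV(\Omega)$, Theorem \ref{thm:round} gives $w\in U_{ad}$ with
\[
\ell(w)+\Phi(w)+\tfrac12\|w-v\|_M\le\ell(v)+\Phi(v)+\rho V(v).
\]
Hence the two infima agree, and no $v\notin U_{ad}$ is a minimizer.
\end{proof}

\subsection{Stationary points and local solutions}

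\begin{theorem}\label{thm:stat}
Assume \eqref{eq:adm}, and let $u\in BV(\Omega)$ satisfy $\nabla f(u)\in\frac12G_M$.
Then $u$ is stationary for \eqref{Prho} if and only if it belongs to $U_{ad}$ and is stationary for \eqref{P}.
If $u$ is a local solution of \eqref{Prho}, then it is a local solution of \eqref{P}.
\end{theorem}
\begin{proof}
The equivalence is Corollary \ref{cor:lip} with $g=-\nabla f(u)$.
A local solution of \eqref{Prho} is stationary and hence lies in $U_{ad}$.
Since $J_\rho=J$ on $U_{ad}$, it solves \eqref{P} locally.
\end{proof}

Conversely, the relaxation does not destroy local solutions.

\begin{theorem}\label{thm:local}
Let $\bar u$ be a local solution of \eqref{P}.
There are $M\ge1$ and a neighborhood $W$ of $\bar u$ in $L^q(\Omega)$ such that, for all $M$-admissible data,
\[
J_\rho(v)>J(\bar u)\qquad\forall v\in(W\cap BV(\Omega))\setminus U_{ad}.
\]
In particular, $\bar u$ is a local solution of \eqref{Prho}, and it is strict if it is strict for \eqref{P}.
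\end{theorem}
\begin{proof}
By \ref{A2} and Lemma \ref{lem:G}(1), there are $M\ge1$ and $r>0$ such that $\nabla f(v)\in\frac12G_M$ on the ball $B:=\{v:\|v-\bar u\|_M\le3r\}$.
Thus $f$ is Lipschitz continuous on $B$ with constant $\frac12$ in the norm $\|\cdot\|_M$.
After reducing $r$, we may assume that $\bar u$ minimizes $J$ on $B\cap U_{ad}$.

Let $v\in BV(\Omega)$ satisfy $\|v-\bar u\|_M\le r$ and $J_\rho(v)\le J(\bar u)$.
We have to show that $v\in U_{ad}$.
Take $w$ from Theorem \ref{thm:round}.
We use in turn \eqref{eq:round}, the Lipschitz bound for $f$, and the stationarity of $\bar u$:
\begin{align*}
\Phi(w)+\|w-v\|_M&\le\Phi(v)+\rho V(v)\le\Phi(\bar u)+\tfrac12\|v-\bar u\|_M\\
&\le\Phi(w)+\tfrac12\|w-\bar u\|_M+\tfrac12\|v-\bar u\|_M.
\end{align*}
The triangle inequality gives $\|w-v\|_M\le2\|v-\bar u\|_M$, so $w\in B$.
Using \eqref{eq:round} and the Lipschitz bound once more, we find
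\[
J(\bar u)\le J(w)\le J_\rho(v)-\tfrac12\|w-v\|_M\le J(\bar u)-\tfrac12\|w-v\|_M.
\]
Hence $v=w\in U_{ad}$.
\end{proof}

\subsection{Global solutions}

For global solutions, no bound on $\nabla f$ has to be assumed.

\begin{theorem}\label{thm:global}
Under Assumption \ref{ass} there is $M\ge1$ such that \eqref{P} and \eqref{Prho} have the same optimal value and the same global solutions for all $M$-admissible data.
In particular, this holds for \eqref{P} and \eqref{eq:relaxed} whenever $h\le\delta/M$.
\end{theorem}
\begin{proof}
Let $J^*$ be the optimal value of \eqref{P}.
It suffices to find $M$ such that $J_\rho(v)\le J^*$ implies $v\in U_{ad}$ for all $M$-admissible data.
Suppose there is no such $M$.
Then for every integer $k\ge1$ there are $k$-admissible data $\rho_k,V_k$ and $v_k\in BV(\Omega)\setminus U_{ad}$ with
\[
f(v_k)+\Phi(v_k)+\rho_kV_k(v_k)\le J^*.
\]
Theorem \ref{thm:round} provides $w_k\in U_{ad}$ with $k\|w_k-v_k\|_{L^1}\le J^*-\inf f$.
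Hence $(v_k)$ is bounded in $BV(\Omega)$.
A subsequence converges in $L^1(\Omega)$ and weakly in $L^q(\Omega)$ to some $\bar u\in U_{ad}$.
By lower semicontinuity, $J(\bar u)\le J^*$, so $\bar u$ solves \eqref{P}.
Moreover,
\[
\limsup_{k\to\infty}\Phi(v_k)\le J^*-\liminf_{k\to\infty}f(v_k)\le J^*-f(\bar u)=\Phi(\bar u).
\]
Lemma \ref{lem:strong} now shows $v_k\to\bar u$ in $L^q(\Omega)$.
For large $k$, this contradicts Theorem \ref{thm:local} applied to $\bar u$.
\end{proof}

\subsection{Convergence of iterates}

We now combine the averaged penalty with the smoothing of the total variation used in \cite{NW}.
Set
\begin{align*}
\psi_\epsilon(z)&:=\sqrt{\epsilon+|z|^2}+\epsilon|z|^2,\\
d_\epsilon(t)&:=\tfrac12\Big(\sqrt{\epsilon+(t-u_a)^2}+\sqrt{\epsilon+(t-u_b)^2}-(u_b-u_a)\Big).
\end{align*}
Both functions are smooth and convex, and we have $d\le d_\epsilon\le d+\sqrt\epsilon$ and $|d_\epsilon'|\le1$.
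Let $X_k\subset H^1(\Omega)$ be closed subspaces that contain the constants and satisfy $\dist_{H^1}(v,X_k)\to0$ for all $v\in C^\infty(\bar\Omega)$.
One may take $X_k=H^1(\Omega)$, or finite element spaces on meshes unrelated to the cells.

\begin{algorithm}\label{alg}
Fix $\rho<\infty$ and an averaging system, and choose $\epsilon_k\searrow0$.
For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item Find a critical point $u_k$ of the functional
\[
j_k(u):=f(u)+\int_\Omega\psi_{\epsilon_k}(\nabla u)\dx+\rho\sum_{i=1}^N|T_i|\,d_{\epsilon_k}(\av u)
\]
on $X_k$ that satisfies $j_k(u_k)\le j_k(u_a)$.
\item Set $\lambda_k:=\rho\sum_{i=1}^Nd_{\epsilon_k}'(\av{u_k})\,\phi_i$.
\end{enumerate}
\end{algorithm}

For $1$-admissible data, Theorem \ref{thm:round} implies
\begin{equation}\label{eq:coercive}
\|v\|_{L^1}\le\Phi(v)+\rho V(v)+|\Omega|\max(|u_a|,|u_b|)\qquad\forall v\in BV(\Omega).
\end{equation}
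Hence $j_k$ is coercive on $X_k$ and has a minimizer, so the first step can be carried out.
The iterates are not required to be minimizers.

\begin{theorem}\label{thm:alg}
In addition to Assumption \ref{ass}, suppose that $\nabla f$ maps bounded subsets of $BV(\Omega)$ to bounded subsets of $L^p(\Omega)$ for some $p>n$.
Then there is $M\ge1$ such that the following holds for all $M$-admissible data with $\rho<\infty$.
Every subsequence of the iterates has a further subsequence along which
\[
u_k\to u^*\text{ in }L^q(\Omega),\qquad\Phi(u_k)\to\Phi(u^*),\qquad\|u_k-\proj u_k\|_{BV}\to0,
\]
and $\lambda_k\to\lambda$ in the span of $\phi_1,\dots,\phi_N$.
The limit $u^*$ lies in $U_{ad}$ and is stationary for \eqref{P}, and $\lambda$ is a multiplier for $(u^*,-\nabla f(u^*))$.
\end{theorem}
\begin{proof}
We may assume $p<\infty$.
Since $j_k(u_a)\to f(u_a)$, we have $\Phi(u_k)+\rho V(u_k)\le f(u_a)+1-\inf f$ for large $k$.
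By \eqref{eq:coercive}, these $u_k$ lie in a ball of $BV(\Omega)$ that is the same for all $1$-admissible data.
Let $\Lambda\ge1$ bound $\|\nabla f\|_{L^p}$ on this ball, and take $M$ from Lemma \ref{lem:G}(2).

Put $g_k:=-\nabla f(u_k)$.
The conjugate exponent $p'$ is smaller than $q$, and the coefficients of $\lambda_k$ are bounded by $\rho$.
After passing to a subsequence, we thus have $u_k\to u^*$ in $L^{p'}(\Omega)$, $g_k\rightharpoonup g$ in $L^p(\Omega)$, and $\lambda_k\to\lambda$.
Since $\|g\|_{L^p}\le\Lambda$, we have $g\in\frac12G_M$.
Passing to the limit in the subgradient inequality for $d_{\epsilon_k}$ shows $\lambda\in\partial(\rho V)(u^*)$.

Let $v\in C^\infty(\bar\Omega)$, and choose $v_k\in X_k$ with $v_k\to v$ in $H^1(\Omega)$.
The equation $j_k'(u_k)(v_k-u_k)=0$, the convexity of $\psi_{\epsilon_k}$, and $\psi_{\epsilon_k}(z)\ge|z|$ give
\[
\Phi(u_k)+\int_\Omega(g_k-\lambda_k)(v_k-u_k)\dx\le\int_\Omega\psi_{\epsilon_k}(\nabla v_k)\dx.
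\]
In the limit we obtain
\[
\limsup_{k\to\infty}\Phi(u_k)+\int_\Omega(g-\lambda)(v-u^*)\dx\le\Phi(v).
\]
By Proposition \ref{prop:BV}(2), this extends to all $v\in BV(\Omega)$.
Lower semicontinuity yields $g-\lambda\in\partial\Phi(u^*)$, and the choice $v=u^*$ yields $\Phi(u_k)\to\Phi(u^*)$.

Consequently, $u^*$ minimizes $\Phi(v)+\rho V(v)-\int_\Omega gv\dx$.
By Corollary \ref{cor:lip}, it lies in $U_{ad}$.
Lemma \ref{lem:strong} gives the remaining convergence statements, and \ref{A2} then shows $g=-\nabla f(u^*)$.
The conditions \eqref{eq:sign} hold by the remark after \eqref{eq:dV}.
\end{proof}

Thus neither the penalty parameter nor the number of constraints has to grow as $\epsilon_k\to0$ and the mesh is refined.
For the smooth system, the convergence $\lambda_k\to\lambda$ takes place in $C_c^\infty(\Omega)$.

\section{Optimality condition by averaging}\label{sec:oc}

Since $V$ is continuous, the ordinary sum rule applies to \eqref{Prho} for finite $\rho$.
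This gives the following optimality condition.

\begin{theorem}\label{thm:smooth}
Let $\bar u$ be a local solution of \eqref{P}, or merely stationary.
Then there are nonnegative functions $\lambda^a,\lambda^b\in C_c^\infty(\Omega)$ and a field $\mu\in L^\infty(\Omega)^n$ with $|\mu|\le1$ such that
\begin{gather*}
\nabla f(\bar u)-\Div\mu-\lambda^a+\lambda^b=0,\qquad-\Div\mu\in\partial\Phi(\bar u),\\
\lambda^a(\bar u-u_a)=\lambda^b(\bar u-u_b)=0\quad\text{a.e. in }\Omega.
\end{gather*}
More precisely, let $M\ge1$ be such that $\nabla f(\bar u)\in\frac12G_M$.
Then $\lambda^a$ and $\lambda^b$ can be chosen as combinations of the weights of the smooth system with $h=\delta/(2M)$, with coefficients in $[0,4M]$.
In particular,
\[
\|D^k\lambda^a\|_{L^\infty}+\|D^k\lambda^b\|_{L^\infty}\le C(\Omega,k)\,M^{k+1}\qquad\forall k\ge0.
\]
\end{theorem}
\begin{proof}
A suitable $M$ exists by Lemma \ref{lem:G}(1).
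Put $g:=-\nabla f(\bar u)$ and $\rho:=4M$.
By Corollary \ref{cor:lip}, $g$ is a subgradient of $\Phi+\rho V$ at $\bar u$.
The sum rule and \eqref{eq:dV} give $\lambda=\sum_ic_i\phi_i$ with $|c_i|\le4M$, $g-\lambda\in\partial\Phi(\bar u)$, and \eqref{eq:sign}.
The weights have disjoint supports, so $\lambda^b=\sum_i(c_i)_+\phi_i$ and $\lambda^a=\sum_i(-c_i)_+\phi_i$.
The bounds on the derivatives follow by scaling.
The field $\mu$ is provided by Lemma \ref{lem:level}.
\end{proof}

The proof uses nothing about $f$ except $\nabla f(\bar u)\in L^n(\Omega)$.
So for $n\ge3$ it also applies in the $L^2$-setting of \cite{NW}, at every stationary point with this property.
With the weights $\chi_{T_i}$, the same proof gives multipliers that are piecewise constant on any prescribed partition with $h\le\delta/M$.

For tracking problems, smooth multipliers allow us to remove the constraints altogether.

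\begin{corollary}
Let $f$ be as in Example \ref{ex:poisson}, with $\beta\le1$.
There is a space $Y\subset C_c^\infty(\Omega)$ of dimension at most $C\beta^{-n}$ with the following property.
The solution $\bar u$ of \eqref{P} also solves the problem without constraints for the target $y_d+\eta$, for some $\eta\in Y$.
Here $C$ depends only on $\Omega$, $u_a$, $u_b$, and a bound for $\|y_d\|_{L^2}$, and $Y$ depends only on these data and $\beta$.
\end{corollary}
\begin{proof}
Since $U_{ad}$ is bounded in $L^1(\Omega)$, we have $\|\nabla f(\bar u)\|_{L^\infty}\le C'/\beta$ with some $C'\ge1$.
Apply Theorem \ref{thm:smooth} with $M=2C'/\beta$.
Let $Y$ be the span of the functions $\Delta\phi_i$, and put $\lambda:=\lambda^b-\lambda^a$ and $\eta:=\beta\Delta\lambda$.
As $S(-\Delta\lambda)=\lambda$, the tracking functional with target $y_d+\eta$ has the gradient $\nabla f(\bar u)+\lambda$ at $\bar u$.
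This gradient lies in $-\partial\Phi(\bar u)$, and convexity gives the claim.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

The examples below use a family of radial subgradients.
Fix $\theta\in C_c^\infty(0,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[\frac12,1]$.
For $B_{2r}(y)\subset\Omega$ define
\[
g_{y,r}(x):=\Div\Big(\theta\Big(\frac{|x-y|}r\Big)\frac{x-y}{|x-y|}\Big).
\]
Then $\|g_{y,r}\|_{L^p}=C(n,p)\,r^{n/p-1}$, and
\begin{equation}\label{eq:radial}
\Phi(v)-\int_\Omega g_{y,r}v\dx\ge0\qquad\forall v\in BV(\Omega).
\end{equation}
By the divergence theorem and the coarea formula, equality holds if every set $\{v>t\}$ is empty, equal to $\Omega$, or a ball $B_s(y)$ with $r/2\le s\le r$.

\subsection{The number of constraints}

Let $Q\supset U_{ad}$ be a subset of $BV(\Omega)$ defined by finitely many linear inequalities of any kind.
We call $Q$ \emph{exact} for a set $G\subset L^n(\Omega)$ if, for all $g\in G$, the functional $\Phi(v)-\int_\Omega gv\dx$ has the same minimizers on $Q$ and on $U_{ad}$.
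Let $m_p(\Lambda)$ be the least number of inequalities defining a set that is exact for $\{g:\|g\|_{L^p}\le\Lambda\}$.
We put $m_p(\Lambda)=\infty$ if there is no such set.

The lower bounds use the hiding set argument of \cite{KW}.
Suppose that $v_1,\dots,v_k$ lie outside $Q$, while all midpoints $\frac12(v_i+v_j)$, $i\ne j$, lie in $U_{ad}$.
Then no inequality is violated by two of these points, so $Q$ needs at least $k$ inequalities.

\begin{theorem}\label{thm:count}
Let $n<p\le\infty$ and $\gamma=(1-n/p)^{-1}$.
There are constants $c,C>0$, depending only on $\Omega$ and $p$, such that for all sufficiently large $\Lambda$
\[
c\,\Lambda^{n\gamma}\le m_p(\Lambda)\le C\,\Lambda^{n\gamma}\qquad\text{and}\qquad m_n(\Lambda)=\infty.
\]
\end{theorem}
\begin{proof}
For the upper bound, take $M$ from Lemma \ref{lem:G}(2) and the smooth system with $h=\delta/(2M)$.
It has $N\le|\Omega|(\sqrt n/h)^n$ cells.
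By Corollary \ref{cor:lip} with $\rho=\infty$, the $2N$ inequalities $u_a\le\av v\le u_b$ define an exact set.

For the lower bound, choose $r$ such that $\|g_{y,r}\|_{L^p}=\Lambda$.
Then $r$ is a constant multiple of $\Lambda^{-\gamma}$.
For large $\Lambda$, the set $\Omega$ contains $k\ge cr^{-n}$ disjoint balls $B_{2r}(y_j)$.
Put
\[
v_j:=u_a+\tfrac32(u_b-u_a)\chi_{B_r(y_j)}.
\]
By \eqref{eq:radial}, $v_j$ is an unconstrained minimizer for $g=g_{y_j,r}$.
Since $v_j\notin U_{ad}$, it lies outside every exact set $Q$.
All midpoints lie in $U_{ad}$, so $m_p(\Lambda)\ge k$.
For $p=n$, the norm of $g_{y,r}$ does not depend on $r$, and $k$ can be taken arbitrarily large.
\end{proof}

\subsection{Integrability of the gradient}

\begin{example}
Let $y\in\Omega$ and $g(x):=2(n-1)/|x-y|$.
This function lies in $L^p(\Omega)$ for all $p<n$.
Let $\bar u$ minimize $\Phi(v)-\int_\Omega gv\dx$ over $U_{ad}$, and let $\lambda$ be any multiplier for $(\bar u,g)$.
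For small $r$ we have $\int_{B_r(y)}g\dx=2P(B_r(y))$.
Testing $g-\lambda\in\partial\Phi(\bar u)$ with $\chi_{B_r(y)}$ gives
\[
\int_{B_r(y)}\lambda\dx\ge P(B_r(y)).
\]
By H\"older's inequality, $\|\lambda\|_{L^n(B_r(y))}$ does not tend to zero as $r\to0$.
Hence $\lambda\notin L^n(\Omega)$.
For $n\ge3$, this $\bar u$ solves \eqref{P} with $f(u)=\frac12\|u-\bar u-g\|_{L^2}^2$, which satisfies the assumptions of \cite{NW}.
So without $\nabla f(\bar u)\in L^n(\Omega)$, there need not even be a bounded multiplier.
\end{example}

\subsection{Non-constant constraints}\label{sec:nonconst}

From now on, $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a<u_b$ a.e.
Such bounds were tested numerically in \cite[Section 5.4]{NW}.
The definitions of $U_{ad}$, of multipliers, and of $m_p(\Lambda)$ are unchanged.
We first show that the finite reduction depends on the bounds being constant.

\begin{proposition}
Let $\Omega$ be connected and $u_a$ constant.
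Let $u_b\in C(\bar\Omega)$ be non-constant with $\min u_b>u_a$.
Then $m_\infty(\Lambda)=\infty$ for all sufficiently large $\Lambda$.
\end{proposition}
\begin{proof}
Join two points with different values of $u_b$ by a path in $\Omega$.
Fix $r>0$ so small that $B_{2r}(y)\subset\Omega$ along the path and $b(y):=\inf_{B_r(y)}u_b$ differs at its end points.
Let $\Lambda\ge\|g_{y,r}\|_{L^\infty}$.
Since $b$ is continuous, for any $k$ there are points $y_j$ on the path whose values $b_j:=b(y_j)$ satisfy $b_1<\dots<b_k$.
Choose $\eta>0$ with $\eta\le b_1-u_a$ and $2\eta\le\min_j(b_{j+1}-b_j)$, and put
\[
v_j:=u_a+(b_j+\eta-u_a)\chi_{B_r(y_j)}.
\]
As before, $v_j$ is an infeasible unconstrained minimizer, so it lies outside every exact set.
For $i<j$, the midpoint of $v_i$ and $v_j$ is at most $b_j$ on $B_r(y_j)$.
It is at most $b_i$ on $B_r(y_i)\setminus B_r(y_j)$, and it equals $u_a$ elsewhere.
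Thus it lies in $U_{ad}$, and $m_\infty(\Lambda)\ge k$.
\end{proof}

We do not discuss the existence of multipliers for non-constant bounds.
Instead, we ask how far a given multiplier can be changed.
In a region where the bounds are constant, it can be made smooth.

\begin{theorem}\label{thm:flex}
Let $u_a$ and $u_b$ be constant on an open set $O\subset\Omega$, and let $K\subset O$ be compact.
Let $\bar u\in U_{ad}$ and $g\in L^n(\Omega)$, and let $\lambda\in L^n(\Omega)$ be a multiplier for $(\bar u,g)$.
Then there is $\varphi\in C_c^\infty(O)$ such that $\lambda\chi_{\Omega\setminus K}+\varphi$ is also a multiplier for $(\bar u,g)$.
\end{theorem}
\begin{proof}
We may assume $\lambda\ne0$.
In this proof, $c$ and $C$ depend only on $n$, and $d$, $u_a$, $u_b$ refer to the values of the bounds on $O$.
Let $r\le\frac1{16}$ be so small that $B_{2r}(x)\subset O$ for all $x\in K$.
Put
\[
L:=\frac1{16r},\qquad\omega(r):=\sup_{y\in\R^n}\|\lambda\|_{L^n(\Omega\cap B_r(y))}.
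\]
Let $h:=\tau r$, where $\tau=\tau(n)\le\frac14$ is chosen below.
We define $V$ using only those cubes of the smooth system that lie in $O$.
Then \eqref{eq:Vlip} holds with $\kappa=2$, and $V(\bar u)=0$.

\emph{Step 1: a local version of Lemma \ref{lem:inverse}.}
Suppose that $\xi\in\partial\Phi(w)\cap G_L$.
Let $F=\{w>t\}$, and let $F'$ be the union of the cubes $T_i\subset O$ with $\av w>t$.
Let $x\in K$ be a density point of $F$.
Since $\|\xi\|_{L^n(B_{2r}(x))}\le\sigma+4rL\le\frac12$, Lemma \ref{lem:density} gives
\[
|F\cap B_r(x)|\ge cr^n,\qquad P(F;B_{2r}(x))\le Cr^{n-1}.
\]
It also gives $|B_{2h}(y)\setminus F|\ge ch^n$ for all $y\in Z_h(F)\cap B_r(x)$.
We integrate this estimate as in Lemma \ref{lem:layer}, now using Proposition \ref{prop:BV}(4) in $B_{2r}(x)$.
The result is
\[
|Z_h(F)\cap B_r(x)|\le Ch\,P(F;B_{2r}(x))\le C\tau r^n.
\]
Almost every point $y\in(F\setminus Z_h(F))\cap B_r(x)$ lies in a grid cube.
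This cube is contained in $B_h(y)\subset O$, and $w>t$ a.e.\ on it, so $y\in F'$.
Choosing $\tau$ small, we get $|F'\cap B_r(x)|\ge cr^n$ for almost all $x\in F\cap K$.
Multiplying by $|\lambda(x)|$ and using the theorem of Fubini and H\"older's inequality, we find
\[
cr^n\int_{F\cap K}|\lambda|\dx\le\int_{F'}\int_{\Omega\cap B_r(y)}|\lambda(x)|\dx\dy\le Cr^{n-1}\omega(r)\,|F'|.
\]
We integrate over $t>u_b$ and argue in the same way for $-w$. This gives
\begin{equation}\label{eq:locinv}
\int_K|\lambda|\,d(w)\dx\le\rho V(w),\qquad\rho:=C\omega(r)/r.
\end{equation}

\emph{Step 2: exchange of the multiplier.}
Put $\tilde g:=g-\lambda\chi_{\Omega\setminus K}$, and choose $M\ge1$ with $\tilde g\in G_M$.
Since $\omega(r)\to0$ as $r\to0$, we can fix $r$ such that $M+2\rho\le L$.
Given $v\in BV(\Omega)$, let $w:=\tilde v$ be the function from Lemma \ref{lem:filter}.
By \eqref{eq:sign}, we have $\lambda(w-\bar u)\le|\lambda|\,d(w)$ a.e.\ on $K$.
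Using $g-\lambda\in\partial\Phi(\bar u)$, then \eqref{eq:locinv}, and finally \eqref{eq:norm} and \eqref{eq:Vlip}, we obtain
\begin{align*}
\Phi(v)-\Phi(\bar u)&\ge\Phi(w)-\Phi(\bar u)+\|w-v\|_L\\
&\ge\int_\Omega\tilde g(w-\bar u)\dx-\rho V(w)+\|w-v\|_M+2\rho\|w-v\|_{L^1}\\
&\ge\int_\Omega\tilde g(v-\bar u)\dx-\rho V(v).
\end{align*}
Hence $\tilde g$ is a subgradient of $\Phi+\rho V$ at $\bar u$.
The sum rule provides $\varphi\in\partial(\rho V)(\bar u)\subset C_c^\infty(O)$ with $\tilde g-\varphi\in\partial\Phi(\bar u)$.
Both $\varphi$ and $\lambda\chi_{\Omega\setminus K}$ satisfy \eqref{eq:sign}, and therefore so does their sum.
\end{proof}

Outside the flat parts there is no such freedom.
The \emph{flat part} of a measurable function $u$ is the union of the at most countably many sets $\{u=t\}$ of positive measure.
The next proof uses the pairing of Anzellotti \cite{Anz}.
For subgradients in $L^n(\Omega)$, pointwise information on the field $\mu$ related to its Step 2 was obtained in \cite{CGN}.

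\begin{theorem}\label{thm:unique}
Let $u\in BV(\Omega)$.
Any two elements of $\partial\Phi(u)$ agree almost everywhere outside the flat part of $u$.
Consequently, for given $(\bar u,g)$, the multiplier $\lambda^b$ is unique almost everywhere outside the flat part of $u_b$, and $\lambda^a$ is unique almost everywhere outside the flat part of $u_a$.
\end{theorem}
\begin{proof}
Let $A\subset\Omega$ be the complement of the flat part of $u$.
Let $\xi\in\partial\Phi(u)$, and let $\mu$ be any field satisfying \eqref{eq:field}.

\emph{Step 1.} We claim that for all $F=\{u>t\}$ and $\zeta\in C_c^\infty(\Omega)$,
\begin{equation}\label{eq:pairing}
\int_F(\xi\zeta-\mu\cdot\nabla\zeta)\dx=\int_\Omega\zeta\,\mathrm d|\nabla\chi_F|.
\end{equation}
By Proposition \ref{prop:BV}(2) and truncation, there are Lipschitz functions $0\le v_k\le1$ with $v_k\to\chi_F$ a.e.\ and $\Phi(v_k)\to P(F)$.
The measures $|\nabla v_k|\dx$ then converge weakly-$*$ to $|\nabla\chi_F|$, see \cite[Proposition 3.15]{AFP}.
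The functions $|\nabla v_k|-\mu\cdot\nabla v_k$ are nonnegative.
By \eqref{eq:field} and \eqref{eq:level}, their integrals tend to $P(F)-\int_F\xi\dx=0$.
Testing \eqref{eq:field} with $\zeta v_k$ gives
\[
\int_\Omega v_k(\xi\zeta-\mu\cdot\nabla\zeta)\dx=\int_\Omega\zeta\,\mu\cdot\nabla v_k\dx,
\]
and \eqref{eq:pairing} follows in the limit.

\emph{Step 2.} We claim that $|\mu|=1$ a.e.\ on $A$.
Otherwise there is a density point $x_0\in\Omega$ of $A$ that is a Lebesgue point of $\xi$ and $\mu$, with $\mu_0:=\mu(x_0)$ of length less than one.
Let $\zeta\in C_c^\infty(B_{2r}(x_0))$ satisfy $0\le\zeta\le1$, $\zeta=1$ on $B_r(x_0)$, and $|\nabla\zeta|\le2/r$.
Since $|\int_F\mu_0\cdot\nabla\zeta\dx|\le|\mu_0|\int_\Omega\zeta\,\mathrm d|\nabla\chi_F|$, identity \eqref{eq:pairing} gives
\[
(1-|\mu_0|)\,P(F;B_r(x_0))\le\int_{B_{2r}(x_0)}\Big(|\xi|+\frac2r|\mu-\mu_0|\Big)\dx=o(r^{n-1}).
\]
This estimate is uniform in $t$.
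By symmetry, it also holds for the sets $\{u<t\}$.
Let $t_r$ be a median of $u$ on $B_r(x_0)$.
The relative isoperimetric inequality in the ball yields $|\{u\ne t_r\}\cap B_r(x_0)|=o(r^n)$.
For small $r$, the set $\{u=t_r\}$ thus has positive measure, and so it is disjoint from $A$.
Hence $|A\cap B_r(x_0)|=o(r^n)$, a contradiction.

\emph{Step 3.} Let $\xi_1,\xi_2\in\partial\Phi(u)$, with fields $\mu_1,\mu_2$.
Step 2 applies to $\frac12(\xi_1+\xi_2)$ and $\frac12(\mu_1+\mu_2)$.
Since the Euclidean ball is strictly convex, $\mu_1=\mu_2$ a.e.\ on $A$.
Fix $\zeta\in C_c^\infty(\Omega)$, and consider the finite signed Borel measure on $\R$ given by
\[
\nu(I):=\int_{u^{-1}(I)}\big((\xi_1-\xi_2)\zeta-(\mu_1-\mu_2)\cdot\nabla\zeta\big)\dx.
\]
By \eqref{eq:pairing}, $\nu$ vanishes on all intervals $(t,\infty)$, so $\nu=0$.
The set $A$ is the preimage under $u$ of the complement of a countable set.
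Hence $\int_A(\xi_1-\xi_2)\zeta\dx=0$ for all $\zeta$, that is, $\xi_1=\xi_2$ a.e.\ on $A$.

It follows that two multipliers for $(\bar u,g)$ agree a.e.\ outside the flat part of $\bar u$.
On each of the countably many sets $\{\bar u=t\}$ of positive measure, $\lambda^b$ vanishes a.e.\ outside $\{u_b=t\}$ by \eqref{eq:sign}.
The latter set is either null or contained in the flat part of $u_b$.
This proves the statement on $\lambda^b$, and the one on $\lambda^a$ is symmetric.
\end{proof}

\begin{example}
Take the data $\Omega=(-1,1)^2$, $u_a=-100$, and $u_b(x)=10-4|x-y|^2$ with $y=(\frac12,0)$ from \cite[Section 5.4]{NW}.
Let $r=\frac14$.
Define $\bar u:=\min(u_b,10-r^2)$ in $B_r(y)$, and $\bar u:=u_a$ elsewhere.
Then $\bar u=u_b$ on the annulus $\{r/2<|x-y|<r\}$, and $g_{y,r}\in\partial\Phi(\bar u)$ by the equality case of \eqref{eq:radial}.

Let $\zeta\in L^2(\Omega)$ be any nonnegative function that vanishes outside this annulus, and set
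\[
f(u):=\tfrac12\|u-\bar u-g_{y,r}-\zeta\|_{L^2}^2.
\]
Then $\zeta$ is a multiplier for $(\bar u,-\nabla f(\bar u))$, so $\bar u$ is the global solution.
By Theorem \ref{thm:unique}, $\lambda^b=\zeta$ is the only multiplier to the upper bound.
Thus for this polynomial bound the multiplier can be as rough as an arbitrary function in $L^2$, whereas for constant bounds and the same $f$ it can be chosen in $C_c^\infty(\Omega)$.
\end{example}

\end{document}
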